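\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\pfx}{\noindent{\bf Proof.}}
\newcommand{\done}{\hfill$\square$\medskip}

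\title{Correlation Matrices with Prescribed Zeros:\\ Volume, Entries, and the $G$-Wishart Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For a graph $G$ on $n$ vertices, let $\Ell(G)$ be the set of correlation matrices that vanish at the non-edges of $G$. Up to gamma factors, its volume is a $G$-Wishart normalizing constant. We give a variational formula for the log-volume with error $o(nD)$, where $D\to\infty$ bounds the degrees. The formula is a Legendre transform of the log-probability that independent Gaussian entries form a correlation matrix, plus half an entropy. It may be evaluated at any matrix of edge probabilities that has the same total as $G$, obeys the degree bound, and approximates $G$ in the cut norm. For every quasirandom sequence with $m$ edges, average degree $k\to\infty$, maximum degree $O(k)$ and limiting density $\rho\in[0,1]$, we obtain $\Vol(\Ell(G))^{1/m}\sim\omega(\rho)/\sqrt{k}$, where $\omega$ is explicit in terms of a root of $u^2(2-u)=\rho$. This covers Paley graphs and all $k$-regular graphs with nontrivial eigenvalues $o(k)$. When $\rho<1$ we also find the asymptotic variance of almost every free entry and, for identity scale and fixed shape $\delta>2$, the factor by which deleting that edge changes the $G$-Wishart constant.

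\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 60B20, 62H22; secondary 05C80, 52A23, 60F10.
\end{abstract}

\section{Introduction}

Many multivariate models are defined by requiring some correlations, or some partial correlations, to be zero. Let $\Ell_n$ be the elliptope of $n\times n$ correlation matrices, a convex body of dimension $d=n(n-1)/2$. A graph $G$ on $\{1,\ldots,n\}$ with $m$ edges determines the $m$-dimensional coordinate section
$$
\Ell(G)=\{C\in\Ell_n: C_{ij}=0\text{ whenever }i\neq j\text{ and }ij\notin G\}.
$$
For the complete graph the volume is a product of gamma functions \citep{JohnsonNaevdal,Joe}. \citet{Hansen} describes where this volume lies, using the fact that a uniform draw is a normalized Wishart matrix. In particular, $\Ell_n$ has the volume of a cube with side about $3.22/\sqrt n$, and each entry of a uniform draw has variance $1/(n+1)$. We ask what becomes of these two quantities when zeros are prescribed.

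There are three reasons to ask. First, the volume of $\Ell(G)$ normalizes the uniform prior in a covariance or concentration graph model, so it enters every comparison of graphs under that prior. Second, it is a case of the $G$-Wishart constant
$$
I_G(\delta)=\int\det(K)^{\delta/2-1}\ee^{-\tr K/2}\,dK,
$$
where the integral is over positive definite matrices with the zeros prescribed by $G$. Indeed, if $k_i$ denotes the degree of vertex $i$, the substitution $K_{ij}=\sqrt{K_{ii}K_{jj}}\,C_{ij}$ gives
\begin{equation}\label{eq:IG}
I_G(\delta)=\prod_{i=1}^n2^{(\delta+k_i)/2}\Gamma\bigl(\tfrac{\delta+k_i}{2}\bigr)\times\int_{\Ell(G)}\det(C)^{\delta/2-1}dC .
\end{equation}
Computing such constants is a long-standing obstacle in Bayesian structure learning. Third, $\Ell(G)$ consists of the Gram matrices of the orthonormal representations of $G$ \citep{Lovasz}, and its volume measures how restrictive a pattern of orthogonality is.

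This paper reduces the volume to a problem about Gaussian matrices without zeros. Theorem~\ref{thm:main} expresses $\log\Vol(\Ell(G))$, up to $o(nD)$ for graphs of maximum degree at most $D\to\infty$, as a concave maximization in which $G$ may be replaced by a suitable cut-norm approximation. For an arbitrary graph, a bounded number of edge densities therefore determines the log-volume to within $\varepsilon n^2$ (Corollary~\ref{cor:dense}). We solve the maximization in closed form for quasirandom graphs of growing degree, at every density (Theorem~\ref{thm:closed}), and reduce it to an elementary finite-dimensional problem for sparse block models (Corollary~\ref{cor:blocks}). Theorem~\ref{thm:entries} describes almost every single entry in quasirandom graphs of limiting density below one. These results are deterministic in $G$.

There is a substantial literature on $G$-Wishart constants. They factor over cliques when $G$ is decomposable \citep{DawidLauritzen,Roverato}. For other graphs there are the Monte Carlo representation of \citet{AtayKayisMassam}, the exact series of \citet{UhlerLenkoskiRichards}, and the Fourier integrals of \citet{WongMoffaKuipers}. These give closed forms for special families. \citet{MohammadiMassamLetac} approximate the ratio of constants for graphs that differ in one edge. \citet{CarterRossell} study how truncation to the positive definite cone affects priors with independent entries, and when its effect vanishes. We know of no earlier evaluation, even to exponential order, for a dense random graph or a Paley graph.

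The proofs rest on two facts. A free entry of a $G$-Wishart matrix is exactly a Gaussian scale mixture, and the mixing variable concentrates (Lemmas~\ref{lem:mixture} and~\ref{lem:conc}). Moreover, its mean is essentially an inner product of two matrices attached to the endpoints of the entry, so Grothendieck's inequality controls the effect of moving many edges at once. The Schur-complement calculation behind the first fact is familiar from block Gibbs samplers \citep{WangLi}. We also borrow the variable-by-variable induction of capacity bounds \citep{Gurvits}, the principle that a gradient of low complexity gives mean-field behavior \citep{ChatterjeeDembo}, and the adaptive choice of an interpolation path \citep{BarbierMacris}.

\section{Theoretical Results on Volume}\label{sec:volume}

Limits are taken as $n\to\infty$, and the dependence of $G$ and other quantities on $n$ is suppressed. The letter $e$ ranges over the $d$ pairs $ij$, and $\ee$ is Euler's number. Let $A$ be the adjacency matrix of $G$. An \emph{edge-probability matrix} is a symmetric matrix $W$ with zero diagonal and entries in $[0,1]$. The cut norm is $\|B\|_\square=\max_{S,S'}|\sum_{i\in S,j\in S'}B_{ij}|$.

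For $\sigma\in(0,\infty)^d$, let $E$ be symmetric with zero diagonal and independent entries $E_e\sim N(0,\sigma_e^2)$, and put $P(\sigma)=\Pr(I_n+E\in\Ell_n)$. With $H(p)=-p\log p-(1-p)\log(1-p)$, define
\begin{equation}\label{eq:cap}
\mathcal C(W)=\sup_{\sigma}\Bigl\{\log P(\sigma)+\frac12\sum_e\bigl[W_e\log(2\pi\sigma_e^2)+H(W_e)\bigr]\Bigr\}.
\end{equation}

\begin{theorem}[Volume formula]\label{thm:main}
Let $D\to\infty$, and let $W$ be an edge-probability matrix with $\sum_eW_e=m$. Suppose that all row sums of $A$ and $W$ are at most $D$ and that $\|A-W\|_\square=o(nD)$. Then
$$
\log\Vol(\Ell(G))=\mathcal C(W)+o(nD).
$$
\end{theorem}

When $m$ is of order $nD$, this determines $\Vol(\Ell(G))^{1/m}$ up to a factor $1+o(1)$. The point of the theorem is that $W$ can have far more symmetry than $G$, and the maximization inherits that symmetry.

\begin{proposition}\label{prop:concave}
The function $\log P(\sigma)$ is concave in $(\log\sigma_e)_e$ and nonincreasing in each coordinate. Hence the supremum in (\ref{eq:cap}) may be restricted to arrays $\sigma$ that are invariant under every vertex permutation preserving $W$.
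\end{proposition}

\begin{corollary}\label{cor:dense}
(i) For every $\varepsilon>0$ there is an $r$ such that, for all large $n$, every graph on $n$ vertices has a partition into at most $r$ classes for which $|\log\Vol(\Ell(G))-\mathcal C(W)|\leq\varepsilon n^2$. Here $W$ is the block-constant matrix of edge densities, and the supremum involves at most $r(r+1)/2$ variables.\newline
(ii) Two graphs with the same number of edges, maximum degree at most $D\to\infty$, and adjacency matrices at cut distance $o(nD)$ have log-volumes that differ by $o(nD)$.
\end{corollary}

Let $k=2m/n$ and $\rho_n=m/d$. We call a sequence of graphs \emph{quasirandom with density $\rho$} if $k\to\infty$, the maximum degree is $O(k)$, $\rho_n\to\rho$, and $\|A-W\|_\square=o(m)$ for $W_e\equiv\rho_n$. For $\rho>0$ this is the notion of \citet{ChungGrahamWilson}. By the expander mixing lemma it includes all $k$-regular graphs with $k\to\infty$ whose nontrivial eigenvalues are $o(k)$ in absolute value. It also includes, almost surely, Erd\H{o}s--R\'enyi graphs with a limiting density and $k/\log n\to\infty$.

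Let $u\in[0,1]$ be the unique solution of $u^2(2-u)=\rho$, and set
$$
\gamma(\rho)=\frac{1+u-u^2}{(2-u)^2},\qquad
\omega(\rho)=\frac{\sqrt{2\pi}}{2-u}\exp\Bigl\{\frac{2u+u^2-2u^3-2(1-\rho)\log(1+u-u^2)}{4\rho}\Bigr\},
$$
with $\omega(0)=\sqrt{\pi\ee/2}$ by continuity.

\begin{theorem}[Closed form]\label{thm:closed}
For every quasirandom sequence with density $\rho\in[0,1]$,
$$
\sqrt k\,\Vol(\Ell(G))^{1/m}\rightarrow\omega(\rho).
$$
\end{theorem}

Table~\ref{tab:values} gives numerical values. At $\rho=1$ we recover the constant $\sqrt{2\pi}\,\ee^{1/4}$ of the full elliptope, and $\rho=\tfrac12$ is the case of Paley graphs.

\begin{table}[htb]
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
$\rho$ & $0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $1$\\
\midrule
$\omega(\rho)$ & 2.066 & 2.381 & 2.576 & 2.815 & 3.020 & 3.219\\
$\gamma(\rho)$ & 0.250 & 0.381 & 0.481 & 0.630 & 0.793 & 1.000\\
\bottomrule
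\end{tabular}
\caption{The volume constant $\omega$ and the variance constant $\gamma$.\label{tab:values}}
\end{table}

For sparse graphs, unequal degrees and community structure can also be treated explicitly. Fix class proportions $\alpha_1,\ldots,\alpha_r>0$ and symmetric weights $w_{ab}\geq0$ with $\sum_{a,b}\alpha_a\alpha_bw_{ab}=1$. Partition the vertices into classes of sizes $(\alpha_a+o(1))n$. For $i\neq j$ in classes $a$ and $b$, let $W_{ij}$ be a common multiple of $w_{ab}$, chosen so that $\sum_eW_e=m$.

\begin{corollary}[Sparse block models]\label{cor:blocks}
Suppose that $k\to\infty$, $k/n\to0$, the maximum degree is $O(k)$, and $\|A-W\|_\square=o(m)$. Then
$$
\sqrt k\,\Vol(\Ell(G))^{1/m}\rightarrow\sqrt{2\pi\ee}\;\sup_{y}\prod_{a,b:\,w_{ab}>0}\Bigl(\frac{y_{ab}}{w_{ab}\,g_ag_b}\Bigr)^{\alpha_a\alpha_bw_{ab}/2},
$$
where $y$ ranges over symmetric $r\times r$ arrays with positive entries and $g_a=1+\sum_b\alpha_by_{ab}$.
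\end{corollary}

\section{The Distribution of a Single Entry}\label{sec:entry}

\subsection{An Exact Gaussian Mixture}

We use a family of laws in which an entry can be zero, free, or in between. For $z\in[0,\infty)$ let $\nu_z=N(0,z)$, so that $\nu_0$ is the point mass at zero, and let $\nu_\infty$ be Lebesgue measure. For a shape $\delta\geq2$ and a \emph{specification} $v\in[0,\infty]^d$, put
$$
Z(v)=\int_{K\succ0}\det(K)^{\delta/2-1}\ee^{-\tr K/2}\prod_idK_{ii}\prod_e\nu_{v_e}(dK_e),
$$
and let $\E_v$ denote expectation under the normalized integrand. This law is log-concave and invariant under changing the sign of any variable. The specification $v^G$, equal to $\infty$ on edges and $0$ elsewhere, gives the $G$-Wishart law and $Z(v^G)=I_G(\delta)$. We write $Z_e(z)$ for $Z$ with $v_e$ replaced by $z$. We write $t_e=t_e(v)$ for the variance of $K_e$ when $v_e$ is replaced by $\infty$, so $t_e$ does not depend on $v_e$.

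Set $v_{ii}=\infty$. For $K\succ0$, define $\Pi_i=\Pi_i(K)$ by requiring $K^{1/2}\Pi_iK^{1/2}$ to be the covariance matrix of the Gaussian law proportional to $\ee^{-x'K^{-1}x/2}\prod_j\nu_{v_{ij}}(dx_j)$. Then $0\preceq\Pi_i\preceq I_n$, and $\Pi_i$ is continuous in $v$. For $v=v^G$ it is the orthogonal projection onto the span of the columns of $K^{-1/2}$ indexed by $i$ and its neighbors.

\begin{lemma}[Gaussian mixture]\label{lem:mixture}
(i) For every $v$ and $i$, $1/(K^{-1})_{ii}\sim\chi^2_\delta$. If $\delta>2$, then
$$
\E_v\tr\Pi_i\leq\ell_i(v):=1+\sum_{j\neq i}\min\{1,v_{ij}/(\delta-2)\}.
$$
(ii) Let $e=ij$ and $v_e=\infty$, and let $M$ be $K$ without rows and columns $i,j$. Given $M$, the entry $K_e$ is a mixture of the laws $N(0,T)$ with
$$
T=\chi^2_{\delta+1}+\sum_l\lambda_lg_l^2,\qquad0\leq\lambda_l\leq1,\qquad\sum_l\lambda_l=\tr(\Pi_i\Pi_j)-2 .
$$
Here the $\lambda_l$ are functions of $M$, and the chi-squared variable and the standard normal variables $g_l$ are independent. In particular $t_e=\E T$, and
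\begin{equation}\label{eq:ratio}
Z_e(z)/Z_e(\infty)=\E\bigl[(2\pi(T+z))^{-1/2}\bigr],\qquad0\leq z<\infty.
\end{equation}
(iii) If $v$ vanishes off $G$, then $\E_vK_{ii}\leq\delta+k_i$, and $t_{ij}\leq\delta+k_i$ for $ij\in G$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
If $\delta>2$, then $\var T\leq(2+\tfrac{8}{\delta-2})t_e$. There are absolute constants $c$ and $\delta_0$ such that, for $\delta\geq\delta_0$, every specification $v$, and every pair $e=ij$,
\begin{gather}
1\leq(t_e+z)^p\,\E(T+z)^{-p}\leq1+c/\delta\qquad(0<p\leq2,\ z\geq0),\label{eq:moments}\\
\bigl|t_e-\delta-\E_v\tr(\Pi_i\Pi_j)\bigr|\leq c\,t_e/\delta,\qquad\delta\leq t_e\leq2(\delta+\ell_i(v)).\label{eq:gram}
\end{gather}
\end{lemma}

\begin{remark}[Origin of the formula]
By (\ref{eq:ratio}), (\ref{eq:moments}) and Jensen's inequality, the derivative of $Z_e(z)^{-2}$ lies between $2\pi Z_e(\infty)^{-2}$ and $1+c/\delta$ times that number. Expanding one pair at a time gives, for $\delta\geq\delta_0$ and finite $v$,
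$$
Q(2\pi v)\leq Z(v)^{-2}\leq Q\bigl((1+c/\delta)2\pi v\bigr),\qquad Q(x)=\sum_GI_G(\delta)^{-2}\prod_{e\in G}x_e.
$$
This resembles the expansion of a determinant in principal minors. It suggests the Legendre transform in (\ref{eq:cap}), and the exponent $-2$ explains the factor $\tfrac12$ in front of the entropy.
\end{remark}

\subsection{Entries in Quasirandom Graphs}

\begin{theorem}[Entries and edge ratios]\label{thm:entries}
Let the graphs be quasirandom with density $\rho\in[0,1)$, fix $\delta\geq2$, and let $K$ have the $G$-Wishart law with shape $\delta$ and identity scale. Let $C$ be the correlation matrix of $K$. There is a set of $m-o(m)$ edges such that, uniformly over this set,
$$
\var(K_e)\sim\gamma(\rho)k\qquad\text{and}\qquad\var(C_e)\sim\gamma(\rho)/k.
$$
If $\delta>2$, then uniformly over the same set,
$$
\frac{K_e}{\sqrt{\gamma(\rho)k}}\overset{d}{\rightarrow}N(0,1)\qquad\text{and}\qquad\frac{I_G(\delta)}{I_{G-e}(\delta)}\sim\sqrt{2\pi\gamma(\rho)k}.
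$$
\end{theorem}

At $\delta=2$ the matrix $C$ is uniform on $\Ell(G)$. Thus the variance $1/(n+1)$ in the full elliptope becomes $\gamma(\rho)/k$. In the sparse limit it is $1/(4k)$, the largest variance for which a semicircle law centered at one stays on the positive half-line.

\section{Implications for Graphical Models}

Theorem~\ref{thm:closed} evaluates the $G$-Wishart prior constant to exponential order.

\begin{corollary}\label{cor:GW}
For every quasirandom sequence with density $\rho\in[0,1]$ and every fixed $\delta\geq2$, we have $I_G(\delta)^{1/m}\sim\omega(\rho)\sqrt k/\ee$.
\end{corollary}

A sampler that adds or deletes one edge needs only a ratio of constants. If the endpoints of $e$ have $c_e$ common neighbors, the approximation of \citet{MohammadiMassamLetac} is
\begin{equation}\label{eq:MML}
\frac{I_{G-e}(\delta)}{I_G(\delta)}\approx\frac{1}{2\sqrt\pi}\frac{\Gamma(\frac{\delta+c_e}2)}{\Gamma(\frac{\delta+c_e+1}2)} .
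\end{equation}
Lemma~\ref{lem:mixture} shows what it omits. Each common neighbor contributes an eigenvalue $\lambda_l=1$, and (\ref{eq:MML}) is (\ref{eq:ratio}) at $z=0$ with all other eigenvalues set to zero. It is therefore an upper bound for every graph.

The approximation was designed for graphs with few long paths between the endpoints, and Theorem~\ref{thm:entries} gives its error when there are many. In a quasirandom graph with $0<\rho<1$, almost every edge has $c_e\sim\rho k$ \citep{ChungGrahamWilson}. For fixed $\delta>2$, (\ref{eq:MML}) is then too large by the limiting factor $\sqrt{\gamma(\rho)/\rho}$. This factor is $1.12$ at $\rho=0.5$ and $1.95$ at $\rho=0.1$, and it is unbounded as $\rho\downarrow0$.

\section{Conclusion}

For graphs of maximum degree at most $D\to\infty$, the volume of the correlation matrices with a prescribed zero pattern is determined, up to $\exp\{o(nD)\}$, by the number of edges and the cut structure of the pattern. It is dual to the probability that an entrywise Gaussian specification is valid. For quasirandom patterns, the volume and the typical entry variance are explicit functions of one root of a cubic.

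Several questions remain open. Our error terms come without a rate, and the results say nothing about graphs of bounded degree. We treat the identity scale, which is the usual choice for a prior; a posterior has a general scale matrix, and the sign symmetry is then lost. Finally, the proof of Theorem~\ref{thm:closed} involves a mixture of a Marchenko--Pastur law and a semicircle law with weights $u$ and $1-u$. We expect it to be the limiting spectrum of a uniform draw from $\Ell(G)$ for quasirandom $G$, but we have not proved this.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs of Main Results}

\subsection{One Entry at a Time}

When all $v_{ij}$ are positive, let $R_i=\diag(1/v_{i1},\ldots,1/v_{in})$. Then
\begin{equation}\label{eq:Pi}
\Pi_i=(I+K^{1/2}R_iK^{1/2})^{-1},\qquad\tr(\Pi_i\Pi_j)=\tr\bigl[(I+R_iK)^{-1}(I+R_jK)^{-1}\bigr].
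\end{equation}
Identities and bounds for these matrices extend to all $v$ by continuity. For a principal submatrix $M$ of $K$, we define $\Pi_i(M)$ in the same way, using only the indices of $M$.

\pf{Lemma~\ref{lem:mixture}}
(i) Let $M_i$ be $K$ without row and column $i$, let $x$ be the off-diagonal part of column $i$, and put $y=K_{ii}-x'M_i^{-1}x=1/(K^{-1})_{ii}$. Given $M_i$, the law of $(y,x)$ is proportional to $y^{\delta/2-1}\ee^{-y/2}dy\cdot\ee^{-x'M_i^{-1}x/2}\prod_j\nu_{v_{ij}}(dx_j)$. Thus $y\sim\chi^2_\delta$ and
\begin{equation}\label{eq:Kii}
\E_vK_{ii}=\delta+\E_v\tr\Pi_i(M_i).
\end{equation}
Next, $\Pi_i=I-(I+\sum_jq_jq_j')^{-1}$, where $q_j$ is $\sqrt{v_{ij}}$ times column $j$ of $K^{-1/2}$ and infinite values are understood as limits. For $N\succeq I$,
$$
\tr N^{-1}-\tr(N+qq')^{-1}=\frac{q'N^{-2}q}{1+q'N^{-1}q}\leq\min\{1,\|q\|^2\}.
$$
Hence $\tr\Pi_i\leq\sum_j\min\{1,v_{ij}(K^{-1})_{jj}\}$. Take expectations and use $\E_v(K^{-1})_{jj}=1/(\delta-2)$.

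(ii) Take $e=12$. Let $x_1,x_2$ be the first two columns of $K$ without their first two entries, and let $S$ be the $2\times2$ Schur complement of $M$. Given $M$, the integrand factors into $\det(S)^{\delta/2-1}\ee^{-\tr S/2}$ and two Gaussian factors. So $S,x_1,x_2$ are independent, and $M^{-1/2}x_a\sim N(0,\Pi_a(M))$. The substitution $S_{22}\mapsto S_{22}-S_{12}^2/S_{11}$ shows that $S_{11}\sim\chi^2_{\delta+1}$ and that $S_{12}$ is $N(0,S_{11})$ given $S_{11}$.

Since $K_{12}=S_{12}+x_1'M^{-1}x_2$, conditioning on $(M,x_1,S_{11})$ gives the stated mixture, where the $\lambda_l$ are the eigenvalues of $\Pi_1(M)^{1/2}\Pi_2(M)\Pi_1(M)^{1/2}$. Both $R_1$ and $R_2$ vanish in positions $1$ and $2$. The matrices $I+R_aK$ in (\ref{eq:Pi}) are therefore block triangular with leading block $I_2$, and $\tr(\Pi_1\Pi_2)=2+\sum_l\lambda_l$. The substitutions involve only $K_{11}$ and $K_{22}$, so they are valid for each fixed value of $K_{12}$. Integrating the mixture density against $\nu_z$ thus gives (\ref{eq:ratio}), including at $z=0$.

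(iii) The rank of $\Pi_i(M_i)$ is at most $k_i$, and that of $\Pi_i(M)$ is at most $k_i-1$. Apply (\ref{eq:Kii}) and (ii).\done

\pf{Lemma~\ref{lem:conc}}
First let $v_e=\infty$. Put $h=\tr(\Pi_i\Pi_j)$ and $U=\E[T\mid M]=\delta-1+h\geq\delta+1$. By (\ref{eq:Pi}), the derivative of $h$ in the direction $K^{1/2}XK^{1/2}$ is
$$
-\tr[(I-\Pi_i)X\Pi_i\Pi_j]-\tr[(I-\Pi_j)X\Pi_j\Pi_i].
$$
Its absolute value is at most $2\sqrt h\,\|X\|_F$, because $\|\Pi_i\Pi_j\|_F^2=\tr(\Pi_i^2\Pi_j^2)\leq h$. In the same direction, the second derivative of minus the log-density is at least $(\delta/2-1)\|X\|_F^2$. The inequality of \citet{BrascampLieb}, $\var f\leq\E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$ for a density $\ee^{-V}$ with $V$ strictly convex on a convex domain, gives
\begin{equation}\label{eq:BL}
\var f(U)\leq\frac8{\delta-2}\,\E[Uf'(U)^2].
\end{equation}
In particular $\var U\leq8t_e/(\delta-2)$. Together with $\var(T\mid M)\leq2U$, this proves the first claim.

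Now let $\delta$ be large. By (\ref{eq:BL}), $\var U=O(\delta^{-2})t_e^2$ and $\var U^{-1}=O(\delta^{-2})\E U^{-2}$. Since $t_e\E U^{-1}-1=-\operatorname{cov}(U,U^{-1})$, it follows that $t_e^2\E U^{-2}=1+O(\delta^{-2})$. For $\lambda\in[0,1]$ and $x\geq0$ we have $1+2x\lambda\geq(1+2x)^\lambda$, so $\E[\ee^{-xT}\mid M]\leq(1+2x)^{-U/2}$. Integrating against $x\,dx$ gives $\E[T^{-2}\mid M]\leq1/((U-2)(U-4))$. This proves the upper bound in (\ref{eq:moments}) for $p=2$ and $z=0$, and H\"older's inequality extends it to $p\leq2$. It extends to $z>0$ because $(T+z)/(t_e+z)$ is a convex combination of $T/t_e$ and $1$. The lower bound is Jensen's inequality.

Finally, let $v_e=z<\infty$. Compared with the case $v_e=\infty$, each of $\Pi_i,\Pi_j$ decreases by a positive semidefinite matrix of rank and norm at most one. Hence $|\delta+\tr(\Pi_i\Pi_j)-U|\leq1$ for every value of $v_e$, where $U$ is the same function of $M$ as before. The new law of $M$ has density $\E[(T+z)^{-1/2}\mid M]/\E(T+z)^{-1/2}$ relative to the old one, and by (\ref{eq:moments}) its second moment is at most $2$. Therefore $|\E_vU-t_e|\leq(2\var U)^{1/2}=O(t_e/\delta)$. This is the first part of (\ref{eq:gram}). The second follows from $\tr(\Pi_i\Pi_j)\leq\tr\Pi_i$ and Lemma~\ref{lem:mixture}(i).\done

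Given $W$, put $\psi_e(z)=\tfrac12[W_e\log(2\pi z)+H(W_e)]$ and, for $0<z<\infty$,
$$
\Delta_e(z)=W_e\log Z_e(\infty)+(1-W_e)\log Z_e(0)-\log Z_e(z)-\psi_e(z).
$$
Let $\KL(p,q)$ be the relative entropy between two Bernoulli laws.

\begin{lemma}\label{lem:deficit}
For $\delta\geq\delta_0$ and every specification, with absolute implied constants,
\begin{equation}\label{eq:logratios}
\log\frac{Z_e(\infty)}{Z_e(z)}=\tfrac12\log(2\pi(t_e+z))+O(\tfrac1\delta),\quad
\log\frac{Z_e(0)}{Z_e(z)}=\bigl(\tfrac12+O(\tfrac1\delta)\bigr)\log\bigl(1+\tfrac z{t_e}\bigr)
\end{equation}
for $z\geq0$. For $z>0$ and $q=z/(z+t_e)$,
\begin{equation}\label{eq:deficit}
0\leq\Delta_e(z)=\tfrac12\KL(W_e,q)+O\bigl((W_e+q)/\delta\bigr).
\end{equation}
\end{lemma}

\pfx{} The first formula follows from (\ref{eq:ratio}) and (\ref{eq:moments}). For the second, integrate $-\partial_z\log Z_e(z)=\tfrac12\E(T+z)^{-3/2}/\E(T+z)^{-1/2}$. Using the second formula for $z\leq t_e$ and the first for $z>t_e$, we get $\log(Z_e(0)/Z_e(z))=\tfrac12\log(1+z/t_e)+O(q/\delta)$. With $p=W_e$ we have $\KL(p,q)=\log(1+z/t_e)-p\log(z/t_e)-H(p)$, and the expansion in (\ref{eq:deficit}) follows.

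For the sign, the weighted arithmetic--geometric mean inequality gives $T+z\geq T^{1-p}z^p\ee^{H(p)}$. By Jensen's inequality, $\E(2\pi(T+z))^{-1/2}\leq\ee^{-\psi_e(z)}(\E(2\pi T)^{-1/2})^{1-p}$. This is $\Delta_e(z)\geq0$.\done

\subsection{The Volume Formula}

In this subsection the assumptions of Theorem~\ref{thm:main} hold, $\theta\in(0,\tfrac12)$ is fixed, and $\delta=\theta D$ unless stated otherwise. Let $B=A-W$, so that $\sum_eB_e=0$, $\sum_j|B_{ij}|\leq2D$, and $\sum_e|B_e|\leq nD$. Define
$$
\mathcal K_\delta(W)=\sup_{v\in(0,\infty)^d}\Bigl\{\log Z(v)+\sum_e\psi_e(v_e)\Bigr\}.
$$

\begin{lemma}\label{lem:cut}
Fix $R\geq1$, $\varepsilon>0$ and a continuous function $f$ on $(0,\infty)$. There is a constant $L$ such that the following holds for $D\geq L$. If $\tilde B$ is symmetric with zero diagonal, $\sum_e|\tilde B_e|\leq nD$, and $\ell_i(v)\leq RD$ for every nonzero row $i$ of $\tilde B$, then
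$$
\Bigl|\sum_e\tilde B_ef(t_e(v)/D)\Bigr|\leq\varepsilon nD+L\|\tilde B\|_\square.
$$
\end{lemma}

\pfx{} Regard $p_i=\Pi_i/\sqrt D$ as a vector in the Hilbert space of random symmetric matrices with inner product $\E_v\tr(XY)$. On the relevant rows, $\|p_i\|^2\leq R$ and $0\leq\langle p_i,p_j\rangle\leq R$. By (\ref{eq:gram}), $t_{ij}/D=\theta+\langle p_i,p_j\rangle+O(1/D)$, with a constant depending on $\theta$ and $R$. Choose a polynomial $\sum_la_lx^l$ within $\varepsilon/2$ of $f(\theta+x)$ on $[0,R]$. Grothendieck's inequality gives $|\sum_{i,j}\tilde B_{ij}\langle x_i,x_j\rangle|\leq8\|\tilde B\|_\square\max_i\|x_i\|^2$ for vectors in any Hilbert space \citep{AlonNaor}. Applying it to $x_i=p_i^{\otimes l}$ bounds the polynomial part by $8\sum_l|a_l|R^l\|\tilde B\|_\square$. The remainder is at most $\varepsilon nD$ for large $D$.\done

A \emph{replacement process} $(v^\tau)_{0\leq\tau\leq1}$ is defined as follows. Start from $v^0=v^G$, and give the pairs independent uniform times $\xi_e\in[0,1]$. At time $\xi_e$, replace coordinate $e$ by a value $z_e\in(0,\infty)$ that is a function of the current specification. Write $t_e^*$ and $\Delta_e^*$ for $t_e$ and $\Delta_e(z_e)$ at that time.

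\begin{lemma}\label{lem:process}
Suppose that $\ell_i(v^\tau)\leq RD$ for all $i$ and $\tau$, with $R$ constant. Then, for every continuous $f$ on $(0,\infty)$,
\begin{gather}
\E\sum_eB_ef(t_e^*/D)=o(nD),\label{eq:cancel}\\
\log I_G(\delta)=\E\Bigl[\log Z(v^1)+\sum_e\psi_e(z_e)\Bigr]+\E\sum_e\Delta_e^*+o(nD).\label{eq:telescope}
\end{gather}
\end{lemma}

\pfx{} The history before time $\tau$ has the same law given $\xi_e=\tau$ as given $\xi_e>\tau$. Hence
\begin{equation}\label{eq:comp}
\E f(t_e^*/D)=\int_0^1\E\bigl[\mathbf 1\{\xi_e>\tau\}f(t_e(v^\tau)/D)\bigr]\frac{d\tau}{1-\tau}.
\end{equation}
Let $B_e^\tau=B_e\mathbf 1\{\xi_e>\tau\}$. Since $\sum_eB_e^2\leq nD$, Hoeffding's inequality and a union bound over $4^n$ pairs of sets give $\E\|B^\tau\|_\square\leq\|B\|_\square+O(n\sqrt D)=o(nD)$. Multiply (\ref{eq:comp}) by $B_e$ and sum over $e$. By Lemma~\ref{lem:cut}, the integrand is $o(nD)$ for each $\tau<1$. It is $O(nD)$ uniformly in $\tau$, because $t_e/D$ stays in a fixed compact subset of $(0,\infty)$. Dominated convergence gives (\ref{eq:cancel}).

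The replacement of $e$ lowers $\log Z$ by exactly
$$
\psi_e(z_e)+\Delta_e^*+B_e\log\bigl(Z_e(\infty)/Z_e(0)\bigr).
$$
By (\ref{eq:logratios}), the last logarithm is $\tfrac12\log(2\pi D)+\tfrac12\log(t_e^*/D)+O(1/\delta)$. Sum over $e$, and use $\sum_eB_e=0$ and (\ref{eq:cancel}).\done

\begin{lemma}\label{lem:cone}
$\log I_G(\delta)=\mathcal K_\delta(W)+o(nD)$.
\end{lemma}

\pfx{} \emph{Upper bound.} Let $W_e'$ be the point of $[n^{-3},1-n^{-3}]$ nearest to $W_e$. Run the replacement process with $z_e=t_e^*W_e'/(1-W_e')$. Considering $W_e'\leq\tfrac12$ and $W_e'>\tfrac12$ separately, we see from (\ref{eq:gram}) that replacing $e=ij$ raises $\ell_i$ by at most
$$
2W_e't_e^*/(\delta-2)\leq5W_e'(\delta+\ell_i)/\delta
$$
for large $\delta$. Thus $\delta+\ell_i\leq(\delta+D+1)\exp\{5(D+1)/\delta\}$ at all times, and Lemma~\ref{lem:process} applies. In (\ref{eq:deficit}) we have $q=W_e'$, so $\sum_e\Delta_e^*=O(nD/\delta)=o(nD)$. The first bracket in (\ref{eq:telescope}) is at most $\mathcal K_\delta(W)$ for every realization.

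\emph{Lower bound.} Let $\Phi(W)=\E\log I_{G'}(\delta)$, where $G'$ has independent edges with probabilities $W$. Start from any $v\in(0,\infty)^d$, and replace the coordinates one at a time, independently, by $\infty$ with probability $W_e$ and by $0$ otherwise. Since $\Delta_e\geq0$, each step raises the expected value of $\log Z$ by at least $\psi_e(v_e)$. Hence $\Phi(W)\geq\mathcal K_\delta(W)$. The function $\Phi$ is affine in each coordinate, so by (\ref{eq:logratios}) and $\sum_eB_e=0$,
$$
\log I_G(\delta)-\Phi(W)=\frac12\int_0^1\E\sum_eB_e\log\bigl(t_e(v^{G_\tau})/D\bigr)\,d\tau+O(nD/\delta),
$$
where $G_\tau$ has independent edges with probabilities $W+\tau B$.

Let $N_i$ be the degree of $i$ in $G_\tau$, so that $\ell_i=1+N_i$. Set to zero the rows and columns of $B$ with $N_i>2D$. This does not increase the cut norm, so the remaining sum is $o(nD)$ by Lemma~\ref{lem:cut}, uniformly over realizations. By (\ref{eq:gram}), the removed terms total at most $c_\theta\sum_iN_i\mathbf 1\{N_i>2D\}$. The mean and variance of $N_i$ are at most $D$, so $\E[N_i;N_i>2D]\leq2$. Hence $\log I_G(\delta)=\Phi(W)+o(nD)$.\done

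It remains to remove the determinant and the free diagonal. Let $J_G(\delta)$ be the integral in (\ref{eq:IG}), and let $P_\delta(\sigma)=\E[\det(I_n+E)^{\delta/2-1};\,I_n+E\in\Ell_n]$. Let $\mathcal C_\delta(W)$ be (\ref{eq:cap}) with $P_\delta$ in place of $P$. Write $k_i^W=\sum_jW_{ij}$ and $L_\delta(x)=\log(2^{(\delta+x)/2}\Gamma(\frac{\delta+x}2))$.

\begin{lemma}\label{lem:transfer}
(i) For any $\delta\geq2$ and $x\in(0,1)$, both $\log\Vol(\Ell(G))-\log J_G(\delta)$ and $\mathcal C(W)-\mathcal C_\delta(W)$ lie between $0$ and $m\log\frac1{1-x}+\frac{n\delta}2\log\frac1x$.\newline
(ii) For $3\leq\delta\leq D$, $\mathcal K_\delta(W)=\mathcal C_\delta(W)+\sum_iL_\delta(k_i^W)+O(n\log D)$. If $\sigma$ attains $\mathcal C_\delta(W)$ to within $1$ and $a_i=\delta-2+k_i^W$, then $v_{ij}=\sigma_{ij}^2a_ia_j$ attains $\mathcal K_\delta(W)$ to within $O(n\log D)$.
\end{lemma}

\pfx{} (i) The lower bounds follow from $\det C\leq1$. For the upper bounds we use the homothety $C\mapsto xI_n+(1-x)C$ of \citet[theorem~1]{Hansen}. It preserves zeros, multiplies volume in $\Ell(G)$ by $(1-x)^m$, and makes the determinant at least $x^n$. It also gives $P_\delta((1-x)\sigma)\geq x^{n\delta/2}P(\sigma)$, and $\sum_eW_e=m$.

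(ii) Conditioning on the diagonal $y$ of $K$ gives
$$
Z(v)=\int\Bigl[\prod_iy_i^{\delta/2-1}\Bigr]P_\delta\bigl((\sqrt{v_{ij}/(y_iy_j)})_{ij}\bigr)\,\ee^{-\sum_iy_i/2}\,dy.
$$
Bounding $P_\delta$ by means of the definition of $\mathcal C_\delta(W)$ yields $\mathcal K_\delta(W)\leq\mathcal C_\delta(W)+\sum_iL_\delta(k_i^W)$. Conversely, positive definiteness and the determinant are monotone in the diagonal. For the stated $v$, integrating only over $y\geq a$ therefore gives $Z(v)\geq P_\delta(\sigma)\prod_i2a_i^{\delta/2-1}\ee^{-a_i/2}$. So the objective at $v$ exceeds the objective at $\sigma$ by at least $\sum_i\log(2(a_i/\ee)^{a_i/2})$. By Stirling's formula, this is $\sum_iL_\delta(k_i^W)-O(n\log D)$.\done

\pf{Theorem~\ref{thm:main}}
On $[0,D]$ we have $L_\delta'=\tfrac12\log D+O_\theta(1)$. Also $\sum_ik_i=\sum_ik_i^W$ and $\sum_i|k_i-k_i^W|\leq2\|B\|_\square$. Hence $\sum_i[L_\delta(k_i)-L_\delta(k_i^W)]=o(nD)$. By (\ref{eq:IG}) and Lemmas~\ref{lem:cone} and~\ref{lem:transfer}(ii), $\log J_G(\delta)=\mathcal C_\delta(W)+o(nD)$. Lemma~\ref{lem:transfer}(i) with $x=\theta$ now gives
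$$
\limsup\frac{|\log\Vol(\Ell(G))-\mathcal C(W)|}{nD}\leq\theta+\theta\log\frac1\theta.
$$
Let $\theta\downarrow0$.\done

\pf{Proposition~\ref{prop:concave}}
We prove the statement for $P_\delta$, for every $\delta\geq2$. Put $g_e=E_e/\sigma_e$, and weight the standard Gaussian law of $g$ by $\det(I_n+E)^{\delta/2-1}\mathbf 1\{I_n+E\in\Ell_n\}$. The weight is log-concave and invariant under sign changes of the variables, so the weighted law is centered. For a law with log-concave density relative to the standard Gaussian, \citet{CFM} show that $\var f\leq\tfrac12\E\|\nabla f\|^2$ whenever $\E\nabla f=0$. As in their proof of the (B) conjecture, the second derivative of $\log P_\delta$ in the direction $b$, in the coordinates $\log\sigma_e$, is
$$
\var\Bigl(\sum_eb_eg_e^2\Bigr)-2\,\E\sum_eb_e^2g_e^2\leq0.
$$
The first derivative in $\log\sigma_e$ is $\E g_e^2-1$, which is nonpositive by the Brascamp--Lieb inequality. Finally, by concavity, averaging $\log\sigma$ over the permutations preserving $W$ does not lower the objective.\done

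\pf{Corollary~\ref{cor:dense}}
(i) Theorem~\ref{thm:main} holds along every sequence. With $D=n$, there is therefore an $\varepsilon'>0$ such that, for large $n$, $\|A-W\|_\square\leq\varepsilon'n^2$ and $\sum_eW_e=m$ imply the stated bound. The weak regularity lemma \citep{FriezeKannan} supplies such a block-constant $W$ with a number of classes depending only on $\varepsilon'$. Proposition~\ref{prop:concave} reduces the number of variables. (ii) Apply Theorem~\ref{thm:main} to both graphs, with $W$ the adjacency matrix of one of them.\done

\subsection{Explicit Evaluation}

\pf{Theorem~\ref{thm:closed}}
Let $P_n(s)$ be $P(\sigma)$ at $\sigma_e^2\equiv s/n$, and let $\varphi_n(x)=m^{-1}\log P_n(\ee^x)+x/2$, a concave function. Theorem~\ref{thm:main} and Proposition~\ref{prop:concave}, together with $k=\rho_n(n-1)$, give
\begin{equation}\label{eq:onevar}
\log\bigl(\sqrt k\Vol(\Ell(G))^{1/m}\bigr)=\sup_x\varphi_n(x)+\tfrac12\log2\pi-\frac{1-\rho_n}{2\rho_n}\log(1-\rho_n)+o(1).
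\end{equation}

\emph{Step 1 (restoring the diagonal).} Let $Y=E+X$, where $X$ is diagonal with independent $N(0,2s/n)$ entries. Then $Y$ belongs to the Gaussian orthogonal ensemble. Put $p_n(s)=\Pr(I_n+Y\succeq0,\ \tr Y\leq0)$. As a function of $X$, the probability $\Pr(I_n+E+X\succeq0\mid X)$ is permutation invariant and log-concave \citep{Prekopa}. It does not decrease when $X$ is replaced by $(\tr X/n)I_n$, so $p_n(s)\leq P_n(s)$. This averaging argument is that of \citet[proposition~6]{Hansen}. Conversely, $\Pr(\|X\|\leq\varepsilon,\tr X\leq0)\to\tfrac12$, so $P_n(s)\leq3p_n(s/(1+\varepsilon)^2)$ for large $n$.

\emph{Step 2 (the exponent).} On the event $I_n+Y\succeq0$, the empirical spectral distribution of $I_n+Y$ satisfies the large deviation bounds at speed $d$, for laws $\mu$ on $[0,\infty)$, with rate
$$
\mathcal I_s(\mu)=\frac1{2s}\int(x-1)^2d\mu-\iint\log|x-y|\,d\mu\,d\mu-\frac34+\frac12\log s;
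$$
see \citet{BenArousGuionnet} and, for the half-line, \citet[section~5.5]{HiaiPetz}. Since $\tr Y^2/n$ is exponentially tight at this speed, the bounds hold in a topology in which the mean is continuous. By dilation, the infima of $\mathcal I_s$ over means $<1$ and $\leq1$ agree. Thus $d^{-1}\log p_n(s)\to-\Lambda(s)$, where $\Lambda(s)$ is this infimum.

For $s\leq\tfrac14$ the semicircle law gives $\Lambda(s)=0$. For $s>\tfrac14$ we have a hard-wall problem of the kind solved by \citet{DeanMajumdar}, with an added constraint on the mean. Define $u\in(0,1)$ by $1/s=(1-u)(2-u)^2$. Let $\mu_u$ be the law of $x=2(1-\cos\phi)/(2-u)$, where $\phi\in[0,\pi]$ has density $\{1+u\cos\phi-(1-u)\cos2\phi\}/\pi$. It is a mixture of a Marchenko--Pastur law and a semicircle law on a common support, with mean $1$ and variance $(1+u-u^2)/(2-u)^2$. The expansion $\log|2\cos\phi-2\cos\phi'|=-\sum_{l\geq1}\frac2l\cos l\phi\cos l\phi'$ gives, on the support,
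\begin{align*}
2\int\log|x-y|\,d\mu_u(y)&=-2\log(2-u)-2u\cos\phi+(1-u)\cos2\phi\\
&=\frac{(x-1)^2}{2s}+u^2(2-u)x+\text{constant}.
\end{align*}
At the right endpoint the density vanishes like a square root, so the first and last expressions have the same derivative there. Beyond that point the first is concave and the last is convex, so the first is the smaller. These are the optimality conditions for the convex functional $\mathcal I_s$, with multiplier $u^2(2-u)\geq0$ on the mean. Hence $\mu_u$ is the minimizer. The double integral equals $-\log(2-u)-u^2/2-(1-u)^2/4$, and we obtain
\begin{equation}\label{eq:Lambda}
\Lambda(s)=-\tfrac12\log(1-u)-\frac u2-\frac{u^2}4+\frac{u^3}2,\qquad\frac{d\Lambda}{d\log s}=\frac{u^2(2-u)}2 .
\end{equation}
As $\Lambda$ is continuous, Step 1 gives $d^{-1}\log P_n(s)\to-\Lambda(s)$.

\emph{Step 3 (maximization).} If $0<\rho<1$, then $\varphi_n(x)\to x/2-\Lambda(\ee^x)/\rho$. By (\ref{eq:Lambda}) the limit has a unique maximizer, given by $u^2(2-u)=\rho$. Since $1-\rho=(1-u)(1+u-u^2)$, it is $\log s_*$ with
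$$
s_*=\gamma(\rho)/(1-\rho).
$$
By concavity the suprema converge. Substitution in (\ref{eq:onevar}) gives $\log\omega(\rho)$.

If $\rho=0$, then $\varphi_n(x)\to x/2$ for $\ee^x<\tfrac14$, because $P_n(\ee^x)\to1$. For $\ee^x>\tfrac14$ we have $\varphi_n(x)\to-\infty$. Concavity and $\varphi_n(x)\leq x/2$ give $\sup\varphi_n\to\tfrac12\log s_*$ with $s_*=\tfrac14$, which yields $\omega(0)$.

If $\rho=1$, use $m\leq d$ and $P_n(s)\leq\Vol(\Ell_n)(n/(2\pi s))^{d/2}$. The volume asymptotics in \citet[proposition~1]{Hansen} give $\sup\varphi_n\leq\tfrac14+o(1)$. By (\ref{eq:Lambda}), $x/2-\Lambda(\ee^x)\to\tfrac14$ as $x\to\infty$. So $\sup\varphi_n\to\tfrac14$, which yields $\omega(1)$.\done

\pf{Corollary~\ref{cor:blocks}}
By Proposition~\ref{prop:concave} we may take $\sigma_{ij}^2=s_{ab}/n$ for $i,j$ in classes $a,b$; write $P_n(s)$ for the resulting probability. Since $H(p)=p\log(\ee/p)+O(p^2)$, Theorem~\ref{thm:main} gives
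$$
\log\bigl(\sqrt k\Vol(\Ell(G))^{1/m}\bigr)=\sup_s\{m^{-1}\log P_n(s)+F_n(s)\}+o(1).
$$
Here $F_n$ is affine in the $\log s_{ab}$ with $w_{ab}>0$, and its coefficients converge to those of $F(s)=\tfrac12\sum_{a,b}\alpha_a\alpha_bw_{ab}\log(2\pi\ee s_{ab}/w_{ab})$.

For fixed $s$, the spectral distribution of $E$ converges to a symmetric law \citep{Shlyakhtenko}. Its right endpoint is
$$
\lambda(s)=\inf_{g>0}\max_a\Bigl(1/g_a+\sum_b\alpha_bs_{ab}g_b\Bigr)
$$
by \citet{Lehner}, and $\|E\|\to\lambda(s)$ in probability \citep{BBvH}. Thus $P_n(s)\to1$ if $\lambda(s)<1$. If $\lambda(s)>1$, Gaussian concentration of Lipschitz spectral statistics gives $P_n(s)\leq\ee^{-cn^2}$ for some $c>0$. In particular, the lower limit of the supremum is at least $F^*=\sup_{\lambda(s)\leq1}F(s)$.

Suppose that the objective exceeds $F^*+\varepsilon$ at points $s^{(n)}$ along a subsequence. Fix $s^0$ with $\lambda(s^0)<1$, and move from $s^0$ to $s^{(n)}$ linearly in $\log s$. Stop when $F_n$ first reaches $F^*+\varepsilon$, or when some $s_{ab}$ first reaches a constant that is large enough to force $\lambda>1$. The stopping points are bounded, and each of their limit points has $\lambda>1$. By the monotonicity in Proposition~\ref{prop:concave} and $m=o(n^2)$, the objective tends to $-\infty$ at the stopping points. This contradicts its concavity along the segment. So the limit is $F^*$.

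Finally, $s_{ab}=y_{ab}/(g_ag_b)$ with $g_a=1+\sum_b\alpha_by_{ab}$ satisfies $\lambda(s)\leq1$. Conversely, if $\tilde g$ witnesses $\lambda(s)<1$, then $y_{ab}=s_{ab}\tilde g_a\tilde g_b$ has $g\leq\tilde g$, so $y_{ab}/(g_ag_b)\geq s_{ab}$. Hence $\exp F^*$ is the stated limit.\done

\pf{Corollary~\ref{cor:GW}}
Lemma~\ref{lem:transfer}(i) with $x=1/k$ gives $\log J_G(\delta)=\log\Vol(\Ell(G))+O(n\log k)$. Stirling's formula, $k_i=O(k)$ and $\sum_i|k_i-k|=o(m)$ give $\sum_iL_\delta(k_i)=m\log(k/\ee)+o(m)$. Apply (\ref{eq:IG}) and Theorem~\ref{thm:closed}.\done

\subsection{Entries and Edge Ratios}

We first show that laws with similar Laplace transforms have similar variances. For a set $S$ of pairs with $v_e=\infty$ and for $b\in[0,1]$, let
$$
F_{\delta,v}(S,b)=\log\E_v\exp\Bigl\{-\frac b{2D}\sum_{e\in S}K_e^2\Bigr\}.
$$
The corresponding tilted law is obtained by setting $v_e=D/b$ on $S$. We write $t_e(\delta,v)$ to display the shape.

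\begin{lemma}\label{lem:stable}
Let $S_0$ be a set of at most $nD$ pairs on which $v_e=\tilde v_e=\infty$. Suppose that, for all $S\subseteq S_0$ and $b\in[0,1]$, we have $|F_{\delta,v}(S,b)-F_{\tilde\delta,\tilde v}(S,b)|\leq\alpha nD$ with $0<\alpha\leq1$, and that both tilted specifications have $t_e\leq RD$ on $S_0$. Then, for an absolute constant $c$,
$$
\sum_{e\in S_0}|t_e(\delta,v)-t_e(\tilde\delta,\tilde v)|\leq c(1+R^2)\sqrt\alpha\,nD^2 .
$$
\end{lemma}

\pfx{} Under either tilted law, $(K_e)_{e\in S}$ is log-concave. By sign symmetry its coordinates are centered and uncorrelated. Their variances are at most $RD$, because a Gaussian factor can only lower the variance of the entry it acts on. \citet[theorem~1.1]{KlartagLehec} show that $\var\|X\|^2\leq cN$ for every isotropic log-concave $X$ in $\mathbb R^N$. The variable $\sum_SK_e^2/(RD)$ is a convex combination of squared norms of standardized subvectors, so its variance is at most $c|S|$. Hence
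$$
F_{\delta,v}(S,b)=-\frac b{2D}\sum_{e\in S}t_e(\delta,v)+O(R^2b^2nD),
$$
and likewise for $(\tilde\delta,\tilde v)$. Take $b=\sqrt\alpha$, and let $S$ be in turn the sets on which the difference of variances is positive and negative.\done

\pf{Theorem~\ref{thm:entries}}
Let $D$ be the maximum degree, so that $D\asymp k$ and $nD\asymp m$, and let $W_e\equiv\rho_n$. Fix a small $\theta>0$. In Steps 1--3 the shape is $\tilde\delta=\theta D$.

\emph{Step 1 (a nearly optimal constant specification).} By the proof of Proposition~\ref{prop:concave}, $\mathcal C_{\tilde\delta}(W)$ is attained to within $1$ by a constant array $\sigma_e^2=s_n/n$. Since $P_{\tilde\delta}\leq P$, Lemma~\ref{lem:transfer}(i) shows that $\log s_n$ maximizes $\varphi_n$ to within $O(\theta\log\frac1\theta)$. By concavity and Step 3 of the proof of Theorem~\ref{thm:closed}, $\limsup_n|s_n-s_*|\to0$ as $\theta\downarrow0$. Put
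$$
z_0=(\tilde\delta-2+k)^2s_n/n,\qquad t_0=z_0(1-\rho_n)/\rho_n .
$$
Then
\begin{equation}\label{eq:t0}
\lim_{\theta\downarrow0}\limsup_n|t_0/k-\gamma(\rho)|=0 .
\end{equation}
By Lemma~\ref{lem:transfer}(ii), the specification $v_e\equiv z_0$ attains $\mathcal K_{\tilde\delta}(W)$ to within $o(nD)$.

\emph{Step 2 (the deficits are small).} Run the replacement process with $z_e\equiv z_0$. As $nz_0=O(D^2)$, we have $\ell_i=O_\theta(D)$ at all times. By (\ref{eq:telescope}) and Lemma~\ref{lem:cone}, $\E\sum_e\Delta_e^*=o(nD)$. In (\ref{eq:deficit}), the odds of $q$ are $t_0/t_e^*$ times the odds of $\rho_n$. Therefore $q=O_\theta(\rho_n)$. Since $\rho<1$, we also have $\KL(\rho_n,q)\geq c\rho_nf(t_e^*/t_0)$ for a constant $c>0$, where $f(x)=\min\{1,\log^2x\}$. So $\E\sum_e\rho_nf(t_e^*/t_0)=o(nD)$. Passing to subsequences along which $t_0/D$ converges, (\ref{eq:cancel}) turns this into
$$
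\E\sum_{e\in G}f(t_e^*/t_0)=o(nD).
$$
Fix a small $\alpha>0$. By (\ref{eq:comp}) and Markov's inequality, there are a time $\tau\leq\alpha$ and a realization $\tilde v=v^\tau$ whose set $\mathcal R$ of replaced pairs satisfies $|\mathcal R|\leq4\alpha d$ and $|\mathcal R\cap G|\leq4\alpha m$, and for which $\sum_{e\in G\setminus\mathcal R}f(t_e(\tilde\delta,\tilde v)/t_0)=o(nD)$. Since $t_e=O_\theta(D)$,
\begin{equation}\label{eq:hybrid}
\sum_{e\in G\setminus\mathcal R}|t_e(\tilde\delta,\tilde v)-t_0|=o(nD^2).
\end{equation}

\emph{Step 3 (returning to $G$).} Let $S\subseteq G\setminus\mathcal R$, and undo the replacements one at a time, both with and without the tilt on $S$. Throughout, $\theta D\leq t_e=O_\theta(D)$. By (\ref{eq:logratios}), restoring a non-edge changes $\log Z$ by $O_\theta(\rho_n)$, and restoring an edge changes it by $\tfrac12\log D+O_\theta(1)$. The terms $\tfrac12\log D$ cancel between the tilted and untilted sums. Thus $|F_{\tilde\delta,\tilde v}(S,b)-F_{\tilde\delta,v^G}(S,b)|=O_\theta(\alpha nD)$. Lemma~\ref{lem:stable}, (\ref{eq:hybrid}), and the bound on $|\mathcal R\cap G|$ give $\sum_{e\in G}|t_e(\tilde\delta,v^G)-t_0|\leq(O_\theta(\sqrt\alpha)+o(1))nD^2$. As $\alpha$ is arbitrary,
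\begin{equation}\label{eq:largeshape}
\sum_{e\in G}|t_e(\tilde\delta,v^G)-t_0|=o(nD^2).
\end{equation}

\emph{Step 4 (returning to a fixed shape).} For any specification vanishing off $G$, the derivative of $\log Z$ with respect to the shape $x$ is $\tfrac12\E\log\det K$. Hadamard's inequality for $K$ and $K^{-1}$, together with Lemma~\ref{lem:mixture}(i) and (iii), gives for $x\geq2$
$$
n\log(x/2)\leq n\,\E\log\chi^2_x\leq\E\log\det K\leq n\log(x+D).
$$
Integrating over $\delta\leq x\leq\theta D$, with and without the tilt, shows that
$$
|F_{\delta,v^G}(S,b)-F_{\tilde\delta,v^G}(S,b)|=O(\theta\log\tfrac1\theta)\,nD\qquad\text{for all }S\subseteq G.
$$
By Lemma~\ref{lem:mixture}(iii), Lemma~\ref{lem:stable} applies with $R=2$, whatever the value of $\theta$. Combine it with (\ref{eq:largeshape}) and (\ref{eq:t0}), and let $\theta\downarrow0$, to obtain
$$
\sum_{e\in G}|t_e(\delta,v^G)-\gamma(\rho)k|=o(mk).
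$$

\emph{Step 5 (conclusion).} By Markov's inequality, $\var(K_e)=t_e\sim\gamma(\rho)k$ uniformly outside a set of $o(m)$ edges. Since $\sum_i|k_i-k|=o(m)$ and $D=O(k)$, we may discard $o(m)$ more edges so that both endpoints of each remaining edge have degree $(1+o(1))k$. The factorization behind (\ref{eq:IG}) shows that $C$ and the variables $K_{ii}\sim\chi^2_{\delta+k_i}$ are independent. Hence $\var(C_{ij})=t_{ij}/((\delta+k_i)(\delta+k_j))\sim\gamma(\rho)/k$.

If $\delta>2$, Lemma~\ref{lem:conc} gives $\var T=O(t_e)$. So $T/t_e\to1$ in probability, and asymptotic normality follows from Lemma~\ref{lem:mixture}(ii). Moreover, $\E T^{-3/2}\leq\E(\chi^2_{\delta+1})^{-3/2}<\infty$. By the inequalities of H\"older and Chebyshev, $\E[T^{-1/2};T<t_e/2]=O(t_e^{-2/3})$. Thus $\E T^{-1/2}\sim t_e^{-1/2}$, and (\ref{eq:ratio}) at $z=0$ gives the ratio of constants.\done

\end{document}
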